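\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[body={15cm,23cm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{\textbf{\large Entry-exit decisions with unequal implementation delays\\ and overlapping orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
We solve the problem of repeated entry and exit when the two decisions have different deterministic delays and any number of decisions may be pending. The price is an exogenous diffusion, the profit is Lipschitz, and the costs are constants with a positive sum. Although the list of pending decisions has no fixed length, an optimal strategy is determined by functions of the price and one time variable. If entry is the slower decision, a firm that has not left the project orders a new entry when the age of its previous order reaches a price-dependent trigger. The reason is that the value splits over the gaps between pending orders, which we prove for any finite number of regimes whose switching costs satisfy the triangle inequality. Under a nondegeneracy condition, which covers geometric Brownian motion, we also prove a sharp square-root law: a small cost $k$ lowers the value by an explicit multiple of $\sqrt{k}$, and optimal orders are placed at an explicit rate of order $1/\sqrt{k}$.\\
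\noindent\textit{Key Words}: entry decision time; exit decision time; implementation delay; pending orders; optimal switching; small cost asymptotics\\
\noindent\textit{Mathematics Subject Classification (2020)}: 60G40; 93E20; 91B06
\end{abstract}

\section{Introduction}\label{intro}

A firm may start and stop a project whose profit depends on a random price, and each start and each stop has a cost. When should it decide to enter, and when to exit? The classical answer, for decisions that take effect at once, is due to Dixit \cite{Dix89}.

Decisions usually take effect with a delay, and opening a plant rarely takes as long as closing it. In \cite{BaSt}, Bar-Ilan and Strange let entry be slow and exit be instantaneous, but their firm can do nothing while an entry is pending. Bayraktar and Egami \cite{BaEg} also allow one pending decision at a time. In \cite{Zhang}, Zhang lets the firm decide to exit while its entry is still pending, and solves the problem with one entry and one exit for costs of any sign. His method, which builds on \cite{Ok}, shifts both decisions by the same amount of time, so the two delays must be equal.

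When several decisions may be pending, they all become part of the state. They can be eliminated when there is a common delay and the dynamics have a special form \cite{BaSu,OkSu,AFPV}. For general dynamics, Bruder and Pham \cite{BrPh} bound the number of pending orders and add a time variable for each of them; see also \cite{PaSt}. A finite number of pending orders with random delays is treated in \cite{BHS}. Perninge \cite{Per} studies several units with different start-up delays, each with at most one start-up in progress. He notes that the reductions for a common delay do not apply, and develops an approximation scheme.

We allow unequal delays and arbitrarily many pending decisions at the same time. As in \cite{Dix89,BaSt,Zhang}, and unlike \cite{BrPh}, the decisions do not move the price. The delays are deterministic, the costs are constant, the profit is Lipschitz, and the discount rate exceeds the growth rate of the price. We obtain three results.

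First, consider any finite number of regimes, each with its own delay, and switching costs that satisfy the triangle inequality. The value with any list of pending orders is a sum of terms, each depending on the price and two dates only. These terms are limits of an explicit sequence of ordinary optimal stopping problems (Theorem \ref{t:dec}).

Second, for entry and exit one time variable suffices, and we construct an optimal strategy (Theorem \ref{t:main}). If entry is the slower decision, a firm that has not left the project orders its next entry when the age of its last entry order reaches a \emph{trigger age} $a^*(x)$, where $x$ is the current price. The other pending orders play no part in this decision. The theorem covers unlimited rounds of entry and exit when the sum of the costs is positive, and finitely many rounds for costs of any sign.

Third, under a nondegeneracy condition we find the exact effect of a small cost $k$ per round (Theorem \ref{t:sqrt}). The loss of value is $2\Theta\sqrt{k}+o(\sqrt k)$, and every asymptotically optimal strategy places orders at the rate $\Lambda/\sqrt{k}$, with explicit $\Theta$ and $\Lambda$. Without delay, the expansion of Dixit \cite{Dix91} gives a band of inaction of width of order $k^{1/3}$, which corresponds to a loss of order $k^{2/3}$. So a difference between the delays changes the exponent. When $\Theta>0$, a firm limited to $q$ pending entries loses at least a constant times $1/(q+1)$, however small $k$ is. Thus no model with a fixed number of pending orders captures this regime.

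Several ingredients have well-known relatives. Splitting a plan at regeneration points goes back to Wagner and Whitin \cite{WaWh}. The inequality behind the trigger age is a stochastic form of the quadrangle inequality \cite{Yao}. The balance that produces $\sqrt{k}$ is that of the economic order quantity, and the constant $0.6388\ldots$ in $\Lambda$ is known from exercise boundaries near maturity \cite{Moe,LaVi}.

Section \ref{OptStop} recalls what we need from optimal stopping theory. Section \ref{Dec} proves the decomposition. Section \ref{Model} describes the entry-exit model, Section \ref{EnEx} solves it, and Section \ref{Small} treats small costs.

\section{Some facts on classical optimal stopping problems}\label{OptStop}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\{\F_t\}_{t\ge0}$. The price $X=X^x$ takes values in $\R^n$ and solves
\[
\mathrm{d}X(t)=b(X(t))\dd t+\beta(X(t))\dd B(t),\qquad X(0)=x,
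\]
where $b$ and $\beta$ are Lipschitz. Let $r>0$ be the discount rate. We write $\jb{x}:=1+|x|$ and $T_t\varphi(x):=e^{-rt}\E^x[\varphi(X(t))]$, and $M$ denotes constants that may change from line to line. Throughout we assume that, for some $\rho\in[0,r)$,
\begin{equation}\label{e:growth}
\E\sup_{t\ge0}e^{-\rho t}|X^x(t)-X^y(t)|\le M|x-y|,\qquad
\E\sup_{t\ge0}e^{-\rho t}\jb{X^x(t)}\le M\jb{x}.
\end{equation}
This holds whenever $r$ is large enough. For a geometric Brownian motion with drift $\mu$ it holds as soon as $r>\mu$. Stopping times may be infinite, a term discounted from an infinite time is zero, and $\inf\emptyset=+\infty$.

A \emph{clock} is a deterministic continuous flow $a\mapsto a_t$, such as an age or the times left until given dates. It runs until a horizon $H(a)\in[0,+\infty]$, where $H(a_t)=H(a)-t$.

\begin{theorem}\label{t:class}
Let $\varphi$ and $\psi$ be Borel functions of $(x,a)$, bounded by $M\jb{x}$. Assume that $t\mapsto\psi(X(t),a_t)$ is continuous, except possibly for an upward jump at a finite horizon, and that
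\[
V(x,a):=\sup_{\tau\le H(a)}\E^x\left[\int_0^\tau e^{-rt}\varphi(X(t),a_t)\dd t+e^{-r\tau}\psi(X(\tau),a_\tau)\right]
\]
is continuous. Let $\zeta$ be a stopping time and let $a$ be $\F_\zeta$-measurable. Then, for every stopping time $\tau\in[\zeta,\zeta+H(a)]$,
\[
\E\left[\int_\zeta^\tau e^{-rt}\varphi(X(t),a_{t-\zeta})\dd t+e^{-r\tau}\psi(X(\tau),a_{\tau-\zeta})\,\Big|\,\F_\zeta\right]\le e^{-r\zeta}V(X(\zeta),a).
\]
Equality holds for $\tau=\inf\{t\ge\zeta:(V-\psi)(X(t),a_{t-\zeta})=0\}$.
\end{theorem}
\begin{proof}
See \cite[Chapter II]{ElK} for the Snell envelope and \cite[Section 2]{PeSh} for its Markovian form.
\end{proof}

Whenever we use the theorem with a continuous $\psi$, the reward process, frozen at the horizon, depends continuously on $(x,a)$ in the norm $\E\sup_t|\cdot|$. This follows from \eqref{e:growth} and dominated convergence, and it makes $V$ continuous. By \eqref{e:growth}, $V$ is also Lipschitz in $x$ if $\varphi$ and $\psi$ are so uniformly in $a$.

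\section{A decomposition over the gaps between orders}\label{Dec}

Consider finitely many regimes. Regime $i$ yields a Lipschitz profit rate $f_i(X(t))$ and has a delay $\delta_i\ge0$. An \emph{order} is a pair $(\tau,j)$, where $\tau$ is a stopping time and $j$ is an $\F_\tau$-measurable regime. It is void if $\tau=+\infty$. Otherwise it is executed on the \emph{date} $\tau+\delta_j$: the regime $i$ then in force is replaced by $j$, and $c_{ij}$ is paid. We allow $i=j$. The costs are real numbers with
\begin{equation}\label{e:tri}
c_{ij}\le c_{il}+c_{lj}\qquad\text{for all }i,j,l.
\end{equation}
A strategy is a finite list of orders, of any length. Orders may overlap and overtake each other. Those with the same date are executed as listed, after any order with that date which was already pending at time $0$.

Let $0\le s\le s'\le+\infty$ with $s$ finite. The \emph{cell} $(i,j,s,s')$ is the following problem. The regime is $i$ on date $s$, and a closing order for $j$ is executed on date $s'$. Orders may be placed from time $0$ on, provided that their dates lie in $[s,s')$. The payoff is the discounted profit over $[s,s')$ less the discounted costs, including that of the closing order. Let $w_{ij}(x,s,s')$ be the supremum of the expected payoff. It does not depend on $j$ if $s'=+\infty$.

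Put $z_l:=\min\{\max\{\delta_l,s\},s'\}$ and define recursively
\begin{align}
w^0_{ij}(x,s,s')&:=\E^x\int_s^{s'}e^{-rt}f_i(X(t))\dd t-e^{-rs'}c_{ij},\notag\\
\psi^q_{ij}(x,s,s')&:=\max\Big\{w^0_{ij}(x,s,s'),\ \max_l\big[w^q_{il}(x,s,z_l)+w^q_{lj}(x,z_l,s')\big]\Big\},\notag\\
w^{q+1}_{ij}(x,s,s')&:=\sup_{\tau\le s'}\E^x\left[\int_{s\wedge\tau}^{\tau}e^{-rt}f_i(X(t))\dd t+e^{-r\tau}\psi^q_{ij}\big(X(\tau),(s-\tau)^+,s'-\tau\big)\right].\label{e:iter}
\end{align}
By induction, these functions are continuous and \eqref{e:iter} falls under Theorem \ref{t:class}.

\begin{theorem}\label{t:dec}
Under \eqref{e:growth} and \eqref{e:tri}, the following are true.
\begin{enumerate}[{\rm (i)}]
\item Suppose that the current regime is $j_0$ and that orders for $j_1,\dots,j_p$ are pending, with dates $s_1\le\dots\le s_p$. Put $s_0:=0$ and $s_{p+1}:=+\infty$, and let $j_{p+1}$ be arbitrary. Then the value of the switching problem is
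\[
\sum_{m=0}^{p}w_{j_mj_{m+1}}(x,s_m,s_{m+1}).
\]
\item The functions $w^q_{ij}$ increase to $w_{ij}$ as $q\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The date of a new order lies in exactly one interval $[s_m,s_{m+1})$, and $m$ is known when the order is placed. Hence a strategy splits into strategies for the $p+1$ cells. Conversely, any strategies for these cells can be concatenated. The pending order dated $s_m$ sets the regime to $j_m$ whatever happened before, and $X$ does not depend on the strategy. So the payoff is the sum of the payoffs of the cells, which proves (i).

\noindent 2. Let $\zeta$ be a stopping time, and consider an $\F_\zeta$-measurable cell. Measure time and discounting from $\zeta$, and take expectations given $\F_\zeta$. We prove two claims by induction on $q$.
\begin{enumerate}[(a)]
\item Every strategy with at most $q$ non-void orders on each path earns at most $w^q_{ij}(X(\zeta),s,s')$.
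\item Some list of $2^q-1$ orders earns at least $w^q_{ij}(X(\zeta),s,s')$.
\end{enumerate}
Both are clear for $q=0$. Assume them for $q$. Since an empty cell admits no order, they give
\begin{equation}\label{e:empty}
w^q_{lj}(x,s,s)=-e^{-rs}c_{lj}.
\end{equation}

\noindent 3. Take a strategy with at most $q+1$ orders. Let $\tau$ be the first time at which an order is placed, with $\tau:=s'$ if there is none. In the latter case the payoff is the expression inside \eqref{e:iter} with $w^0_{ij}$ in place of $\psi^q_{ij}$.

Otherwise, let $(\tau,l)$ be the first listed order placed at $\tau$, and let $z:=\tau+\delta_l\in[s\vee\tau,s')$. Delete the orders dated $z$ that are executed before it. By \eqref{e:tri} this does not lower the payoff. The other remaining orders form strategies, starting at $\tau$, for the cells
\begin{equation}\label{e:cells}
(i,l,s\vee\tau,z)\qquad\text{and}\qquad(l,j,z,s'),
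\end{equation}
and each has at most $q$ orders. By (a) at time $\tau$, they earn together at most $\psi^q_{ij}(X(\tau),(s-\tau)^+,s'-\tau)$. Theorem \ref{t:class} now gives (a) for $q+1$.

\noindent 4. Let $\tau$ be the maximizer of \eqref{e:iter} given by Theorem \ref{t:class}. Place no order if $\tau=+\infty$ or if $\psi^q_{ij}=w^0_{ij}$ at $\tau$. Otherwise let $l$ be the first maximizing regime, put $z:=\min\{\max\{\tau+\delta_l,s\},s'\}$, and take the strategies given by (b) at time $\tau$ for the cells \eqref{e:cells}.

If $z<s'$, then $z-\delta_l\ge\tau$ is a stopping time. List the first strategy, then the order $(z-\delta_l,l)$, then the second strategy. If $z=s'$, use the first strategy alone; by \eqref{e:tri} and \eqref{e:empty} nothing is lost. In both cases the conditional payoff from $\tau$ on is at least $\psi^q_{ij}$. This gives (b) for $q+1$.

Finally, $w^1\ge w^0$ and the recursion is monotone. By (b) we have $w^q\le w$, and by (a) we have $\lim_q w^q\ge w$. This proves (ii).
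\end{proof}

\section{The model}\label{Model}

We return to entry and exit. The project yields a Lipschitz profit rate $f(X(t))$. Entry costs $K_I$ and takes the time $\delta_I\ge0$, while exit costs $K_O$ and takes the time $\delta_O\ge0$. The firm starts idle and may enter $N$ times, where $1\le N\le+\infty$. A strategy consists of entry decision times $\tau_m$ and exit decision times $\theta_m$. They are stopping times, and we require only that their implementations alternate:
\[
\tau_1+\delta_I\le\theta_1+\delta_O\le\tau_2+\delta_I\le\theta_2+\delta_O\le\cdots.
\]
The maximal expected present value is
\begin{equation}\label{e:J}
J_N(x):=\sup\E^x\sum_{m=1}^N\left[\int_{\tau_m+\delta_I}^{\theta_m+\delta_O}e^{-rt}f(X(t))\dd t-e^{-r(\tau_m+\delta_I)}K_I-e^{-r(\theta_m+\delta_O)}K_O\right].
\end{equation}
The problem of \cite{Zhang} has $N=1$ and $\delta_I=\delta_O$. That of \cite{BaSt} has $N=+\infty$, $\delta_O=0$ and the extra constraint $\tau_{m+1}\ge\theta_m$. Here an entry may be ordered while earlier ones are pending or while the project is running. The preceding round must then end no later than the date of the new entry.

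We assume that $\delta_I>\delta_O$, and put
\[
\delta:=\delta_I-\delta_O,\qquad g:=T_{\delta_O}(f+rK_O),\qquad k:=e^{-r\delta_I}(K_I+K_O).
\]
The function $g$ is Lipschitz. The transformation of \cite{Ok,Zhang} removes the common part of the two delays.

\begin{lemma}\label{l:norm}
The constraints on a strategy are $\tau_m+\delta\le\theta_m\le\tau_{m+1}+\delta$, and its expected payoff is
\begin{equation}\label{e:norm}
\E^x\sum_{m=1}^NR_m,\qquad\text{where}\quad R_m:=\int_{\tau_m+\delta}^{\theta_m}e^{-rt}g(X(t))\dd t-ke^{-r\tau_m}.
\end{equation}
\end{lemma}
\begin{proof}
The $m$-th bracket in \eqref{e:J} equals
\[
\int_0^\infty\mathbf 1_{\{\tau_m+\delta\le t<\theta_m\}}e^{-r(t+\delta_O)}\big(f(X(t+\delta_O))+rK_O\big)\dd t-ke^{-r\tau_m}.
\]
The events in the indicators are disjoint and belong to $\F_t$. Apply Fubini's theorem and the Markov property.
\end{proof}

\begin{remark}\label{r:model}
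\begin{enumerate}[(1)]
\item If $k<0$, then $J_\infty=+\infty$, as the strategy $\tau_m=0$, $\theta_m=\delta$ shows. So a negative sum of costs is of interest only for finite $N$.
\item For $N=+\infty$, the case $\delta_O>\delta_I$ follows by counting the idle periods instead of the active ones. The same computation gives
\[
J_\infty(x)=\E^x\int_{\delta_I}^\infty e^{-rt}\big(f(X(t))-rK_I\big)\dd t+V_1(x).
\]
Here $V_1$ is the value of \eqref{e:norm} for a firm that starts active with nothing pending, with the data $\delta=\delta_O-\delta_I$, $g=T_{\delta_I}(rK_I-f)$ and $k=e^{-r\delta_O}(K_I+K_O)$. For $k>0$ it is determined in Theorem \ref{t:main}.
\end{enumerate}
\end{remark}

\section{An optimal entry-exit decision}\label{EnEx}

We work with \eqref{e:norm}. The cell between two consecutive entries is now a single exit problem with a deadline. Its length is known as soon as the second entry is ordered, so its value can be credited at that moment. Define
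\[
v(x,h):=\sup_{\theta\le h}\E^x\int_0^\theta e^{-rt}g(X(t))\dd t,\qquad 0\le h\le+\infty,
\]
and, for $0\le a\le\delta$,
\begin{equation}\label{e:vbar}
\bar v(x,a):=T_{\delta-a}[v(\cdot,a)](x)=\sup_{\delta-a\le\theta\le\delta}\E^x\int_{\delta-a}^{\theta}e^{-rt}g(X(t))\dd t.
\end{equation}
Thus $\bar v(x,a)$ is the value of a round ordered $a$ units of time ago, if the next entry is ordered now.

Let $\Phi$ be a Lipschitz function, which stands for the net value of a new entry order. Consider three ordinary optimal stopping problems:
\begin{align}
V_0(x)&:=\sup_\tau\E^x\big[e^{-r\tau}\Phi(X(\tau))\big],\label{e:V0}\\
V_1(x)&:=\sup_\tau\E^x\left[\int_0^\tau e^{-rt}g(X(t))\dd t+e^{-r\tau}\max\{V_0,\,v(\cdot,\delta)+\Phi\}(X(\tau))\right],\label{e:V1}\\
U(x,a)&:=\sup_{\tau\le\delta-a}\E^x\big[e^{-r\tau}\psi(X(\tau),a+\tau)\big],\qquad0\le a\le\delta,\label{e:U}
\end{align}
where $\psi(x,a):=\bar v(x,a)+\Phi(x)$ for $a<\delta$ and $\psi(x,\delta):=V_1(x)$.

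The jump of $\psi$ at $a=\delta$ is upward. The value $U$ does not change if $\psi$ is replaced by the continuous function $\max\{\bar v+\Phi,T_{\delta-a}V_1\}$. Hence $U$ is continuous, it is Lipschitz in $x$, and Theorem \ref{t:class} applies to all three problems. Note that $U(\cdot,\delta)=V_1$ and $U\ge\bar v+\Phi$.

Suppose that at a stopping time $\zeta$ the last entry order has age $a\in[0,\delta]$. Its round begins at $s:=\zeta+\delta-a$. Put $A(t):=\min\{a+t-\zeta,\delta\}$, and let $\xi$ be the first time $t\ge\zeta$ at which either
\begin{equation}\label{e:order}
U(X(t),A(t))=\bar v(X(t),A(t))+\Phi(X(t)),
\end{equation}
or $t\ge s$ and $V_1(X(t))=V_0(X(t))$. If \eqref{e:order} holds at $\xi$, put
\[
\tau^*:=\xi,\qquad\theta^*:=\inf\{t\ge s\vee\xi:v(X(t),\xi+\delta-t)=0\}.
\]
Otherwise put $\theta^*:=\xi$ and $\tau^*:=\inf\{t\ge\xi:V_0(X(t))=\Phi(X(t))\}$. Since $v(\cdot,0)=0$, we have $s\le\theta^*\le\tau^*+\delta$ in both cases.

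\begin{lemma}\label{l:round}
For all stopping times $\tau\ge\zeta$ and $\theta\in[s,\tau+\delta]$,
\[
\E\left[\int_s^\theta e^{-rt}g(X(t))\dd t+e^{-r\tau}\Phi(X(\tau))\,\Big|\,\F_\zeta\right]\le e^{-r\zeta}U(X(\zeta),a).
\]
Equality holds for $(\tau^*,\theta^*)$.
\end{lemma}
\begin{proof}
Let $Y$ denote the random variable in the brackets. Each inequality below comes from Theorem \ref{t:class}.

\noindent 1. On $\{\tau<s\}$, the deadline $\tau+\delta=s+A(\tau)$ is known at time $s$. Hence
\[
\E[Y|\F_s]\le e^{-rs}v(X(s),A(\tau))+e^{-r\tau}\Phi(X(\tau)).
\]
Since $s-\tau=\delta-A(\tau)$, the strong Markov property gives $\E[Y|\F_\tau]\le e^{-r\tau}\psi(X(\tau),A(\tau))$ on this event.

\noindent 2. On $\{\tau\ge s\}$ put $\chi:=\tau\wedge\theta\ge s$. If $\tau\le\theta$, then $\theta\in[\tau,\tau+\delta]$, and the reward from $\chi$ on has conditional expectation at most $e^{-r\chi}(v(\cdot,\delta)+\Phi)(X(\chi))$. If $\theta<\tau$, it has conditional expectation at most $e^{-r\chi}V_0(X(\chi))$. By \eqref{e:V1}, it follows that $\E[Y|\F_s]\le e^{-rs}V_1(X(s))$ on $\{\tau\ge s\}$.

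\noindent 3. Steps 1 and 2 give
\[
\E[Y|\F_{\tau\wedge s}]\le e^{-r(\tau\wedge s)}\psi(X(\tau\wedge s),A(\tau\wedge s)),
\]
and \eqref{e:U} yields the inequality. The pair $(\tau^*,\theta^*)$ uses the maximizer of Theorem \ref{t:class} in every step, so it gives equality.
\end{proof}

\begin{lemma}\label{l:age}
For each $x$, the function $a\mapsto U(x,a)-\bar v(x,a)$ is nonincreasing. Consequently, \eqref{e:order} holds if and only if $A(t)\ge a^*(X(t))$, where
\[
a^*(x):=\inf\{a\in[0,\delta]:U(x,a)=\bar v(x,a)+\Phi(x)\}\in[0,\delta]\cup\{+\infty\}.
\]
\end{lemma}
\begin{proof}
Let $a<a'$, $s:=\delta-a$ and $s':=\delta-a'$. Take stopping times with $s'\le\theta\le\tau+\delta$ and $s\le\theta'\le\delta$. Then
\[
s\le\theta\vee\theta'\le\tau+\delta,\qquad s'\le\theta\wedge\theta'\le\delta,\qquad
\int_{s'}^{\theta}+\int_s^{\theta'}=\int_s^{\theta\vee\theta'}+\int_{s'}^{\theta\wedge\theta'}.
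\]
Apply the last identity to $e^{-rt}g(X(t))$, add $e^{-r\tau}\Phi(X(\tau))$, and take expectations and suprema. By Lemma \ref{l:round} and \eqref{e:vbar},
\[
U(x,a')+\bar v(x,a)\le U(x,a)+\bar v(x,a').
\]
The second assertion follows because $U-\bar v$ is continuous and at least $\Phi$.
\end{proof}

For a Lipschitz function $u$, let $\Psi u$ be the function $U(\cdot,0)$ obtained from $\Phi=u-k$. Put $u_0:=T_\delta[v(\cdot,+\infty)]$ and $u_m:=\Psi u_{m-1}$.

\begin{theorem}\label{t:main}
Assume \eqref{e:growth} and $\delta_I>\delta_O$. Then the following are true.
\begin{enumerate}[{\rm (i)}]
\item Let $N=+\infty$ and $K_I+K_O>0$. The equation $u=\Psi u$ has exactly one Lipschitz solution, and $u_m\uparrow u$. Take $\Phi=u-k$. Then $J_\infty=V_0$, and $V_1$ is the value of \eqref{e:norm} for a firm that starts active with nothing pending. The following strategy is optimal.
\begin{enumerate}[{\rm (a)}]
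\item At the start, and after an exit under {\rm(c)}, decide to enter as soon as $V_0(X(t))=\Phi(X(t))$.
\item After $\tau_m$, unless {\rm(c)} applies strictly earlier, let
\begin{align*}
\tau_{m+1}&=\inf\{t\ge\tau_m:\min\{t-\tau_m,\delta\}\ge a^*(X(t))\},\\
\theta_m&=\inf\{t\ge(\tau_m+\delta)\vee\tau_{m+1}:v(X(t),\tau_{m+1}+\delta-t)=0\}.
\end{align*}
\item If $t\ge\tau_m+\delta$, no further entry has been ordered, and $V_1(X(t))=V_0(X(t))$, decide to exit: $\theta_m=t$.
\end{enumerate}
\item Let $N$ be finite and let $K_I$, $K_O$ be arbitrary. Then $J_N=V_0$ for $\Phi=u_{N-1}-k$. It is optimal to choose $\tau_1$ by {\rm(a)} with this $\Phi$, to choose $(\theta_m,\tau_{m+1})$ for $m<N$ by {\rm(a)--(c)} with $\Phi=u_{N-m-1}-k$, and to take $\theta_N=\inf\{t\ge\tau_N+\delta:v(X(t),+\infty)=0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{l:age}, the rules (a)--(c) produce the pair $(\tau^*,\theta^*)$ of Lemma \ref{l:round} for $\zeta=\tau_m$ and $a=0$.

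\noindent 1. Let $N$ be finite. We claim that every strategy satisfies
\[
\E\left[\sum_{l=m}^NR_l\,\Big|\,\F_{\tau_m}\right]\le e^{-r\tau_m}\big(u_{N-m}(X(\tau_m))-k\big),
\]
with equality if it follows (ii) after $\tau_m$. For $m=N$ this is Theorem \ref{t:class}, and Lemma \ref{l:round} leads from $m+1$ to $m$. The case $m=1$ and \eqref{e:V0} prove (ii). They also show that $u_{N-1}-k$ is the value of the problem with $N$ rounds and $\tau_1=0$.

\noindent 2. Let $k>0$. By Step 1, the sequence $u_m$ is nondecreasing and bounded by $\E^x\int_0^\infty e^{-rt}|g(X(t))|\dd t$. By \eqref{e:growth}, the payoff of a fixed strategy is Lipschitz in $x$, with a constant that depends neither on the strategy nor on $N$. Hence $u:=\lim_mu_m$ is Lipschitz. By Lemma \ref{l:round}, $\Psi u_m(x)$ is a supremum, over a fixed set of pairs $(\tau,\theta)$, of expectations that increase with $m$. Monotone convergence gives $\Psi u=\sup_m\Psi u_m=u$.

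\noindent 3. Now let $u$ be any Lipschitz solution of $u=\Psi u$, and let $\Phi=u-k$. Repeated use of Lemma \ref{l:round} shows that every strategy satisfies
\begin{equation}\label{e:ver}
\E^x\left[\sum_{l<m}R_l+e^{-r\tau_m}\Phi(X(\tau_m))\right]\le\E^x\big[e^{-r\tau_1}\Phi(X(\tau_1))\big]\le V_0(x),
\end{equation}
with equalities for the strategy (a)--(c). By \eqref{e:growth}, the sum of the profit integrals and the term containing $\Phi$ are dominated by one integrable random variable.

It follows that $\E^x\sum_le^{-r\tau_l}<\infty$ for every strategy whose expected payoff is not $-\infty$. The same is true for (a)--(c), because of the equality in \eqref{e:ver}. In both cases $\tau_m\to+\infty$ a.s., and we may let $m\to\infty$ in \eqref{e:ver}. Therefore $J_\infty=V_0$ and (a)--(c) is optimal.

The same argument with $\tau_1=0$ identifies $u-k$ as the value under this constraint, so $u$ is unique. Starting it with Lemma \ref{l:round} for $\zeta=0$ and $a=\delta$ identifies $V_1$.
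\end{proof}

\begin{remark}
However many orders are pending, each decision uses one time variable. An entry decision uses the age of the last entry order, and an exit decision uses the time left until the next entry. In case (i) the trigger age is strictly positive, because $U(x,0)=u(x)>\bar v(x,0)+\Phi(x)$.
\end{remark}

\section{A square-root law for small costs}\label{Small}

Let $N=+\infty$. We keep $g$ and $\delta>0$ fixed and let $k\downarrow0$. In the original variables, $K_O$ is fixed and $K_I+K_O\downarrow0$. No strategy earns more than
\[
\bar J(x):=\E^x\int_\delta^\infty e^{-rt}g^+(X(t))\dd t.
\]
Let $\Gamma:=\{g=0\}$ be the break-even set, and let $\mathcal O\subset\R^n$ be an open set that $X$ never leaves when it starts there. We make two assumptions.
\begin{enumerate}[(H1)]
\item The function $g$ is $C^1$ near $\Gamma$, and $\nabla g\ne0$ on $\Gamma$. The law of $X^x(t)$ has a density $p_t(x,y)$ that is continuous on $[\delta/2,\delta]\times\mathcal O\times\R^n$.
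\item For all $\varepsilon>0$, $x\in\mathcal O$ and $t\in[\delta/2,\delta]$,
\[
\E^x\big[\jb{X(t)}^2\,\mathbf 1_{\{|g(X(t))|\le\varepsilon\jb{X(t)}\}}\big]\le M\varepsilon\jb{x}^2.
\]
\end{enumerate}

Let $\Nor$ be the standard normal distribution function. The function $\alpha^3\Nor(\alpha)/\Nor'(\alpha)$ increases from $0$ on $[0,\infty)$, so the equation
\begin{equation}\label{e:alpha}
\alpha^3\Nor(\alpha)=(1-\alpha^2)\Nor'(\alpha)
\end{equation}
has exactly one positive root, $\alpha=0.6388\ldots$. Let $S$ be the surface measure on $\Gamma$, which is the counting measure if $n=1$. Define
\[
\Lambda(x):=\frac{\alpha}{2}\left(e^{-r\delta}\int_\Gamma\frac{|\beta(y)^{\mathrm T}\nabla g(y)|^2}{|\nabla g(y)|}\,p_\delta(x,y)\,S(\mathrm dy)\right)^{1/2},\qquad
\Theta(x):=\E^x\int_0^\infty e^{-rt}\Lambda(X(t))\dd t.
\]

\begin{theorem}\label{t:sqrt}
Assume \eqref{e:growth}, $\delta>0$, {\rm(H1)} and {\rm(H2)}, and let $x\in\mathcal O$. Then $\Theta(x)$ is finite and the following are true.
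\begin{enumerate}[{\rm (i)}]
\item As $k\downarrow0$,
\[
J_\infty(x)=\bar J(x)-2\Theta(x)\sqrt k+o(\sqrt k).
\]
\item For each $k>0$ take a strategy that earns $J_\infty(x)-o(\sqrt k)$, for instance that of Theorem \ref{t:main}. Then, for every $t>0$,
\[
\sqrt k\;\#\{m:\tau_m<t\}\longrightarrow\int_0^t\Lambda(X(s))\dd s\qquad\text{in }L^1\text{ as }k\downarrow0.
\]
\item If $\Theta(x)>0$, there is $c>0$, independent of $k>0$ and $q$, such that every strategy with never more than $q$ pending entries earns at most $\bar J(x)-c/(q+1)$.
\end{enumerate}
\end{theorem}

The proof rests on the loss incurred in a short cell, during which the firm can exit but cannot enter. We first compute it for a Brownian profit. The parabolic stopping boundary below is classical (cf.\ \cite{Moe,LaVi}). We include its verification because it also gives the integral of the loss.

\begin{lemma}\label{l:BM}
Let $W$ be a one-dimensional Brownian motion with respect to some filtration. For $z\in\R$ and $\sigma\ge0$ put
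\[
L_0(z,\sigma):=\E\int_0^1(z+\sigma W(t))^+\dd t-\sup_{\theta\le1}\E\int_0^\theta(z+\sigma W(t))\dd t.
\]
Then $L_0$ does not depend on the filtration, and $\int_\R L_0(z,\sigma)\dd z=\alpha^2\sigma^2/4$.
\end{lemma}
\begin{proof}
1. The case $\sigma=0$ is trivial, and by scaling we may take $\sigma=1$. The function $G(z,h):=\E[((z+W(h))^-)^3]$ is convex in $z$, solves $G_h=G_{zz}/2$, and equals $h^{3/2}G(z/\sqrt h,1)$. Direct integration gives
\begin{align*}
G(-\alpha,1)&=(\alpha^3+3\alpha)\Nor(\alpha)+(\alpha^2+2)\Nor'(\alpha),\\
-G_z(-\alpha,1)&=3(1+\alpha^2)\Nor(\alpha)+3\alpha\Nor'(\alpha).
\end{align*}
So \eqref{e:alpha} says that $G=-\alpha G_z$ at $(-\alpha,1)$. Define
\[
F(z,h):=\left(zh+\frac{\alpha\,G(z,h)}{G(-\alpha,1)}\right)\mathbf 1_{\{z>-\alpha\sqrt h\}}.
\]
The expression in parentheses vanishes on $z=-\alpha\sqrt h$, together with its derivative in $z$. Hence $F\ge0$ by convexity, and for $h>0$ the function $F$ is $C^1$ with locally bounded second derivatives. Moreover $F(\cdot,0)=0$, $0\le F_z\le h$, and $F_h-F_{zz}/2=z\mathbf 1_{\{z>-\alpha\sqrt h\}}$ a.e.

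\noindent 2. Put $Z(t):=z+W(t)$. By the It\^o--Krylov formula \cite[Section 2.10]{Kry},
\[
F(Z(t),1-t)+\int_0^tZ(s)\mathbf 1_{\{Z(s)>-\alpha\sqrt{1-s}\}}\dd s,\qquad0\le t\le1,
\]
is a martingale. Therefore $\E\int_0^\theta Z(t)\dd t\le F(z,1)$ for all $\theta\le1$, with equality for $\theta=1\wedge\inf\{t:Z(t)\le-\alpha\sqrt{1-t}\}$. Evaluating the martingale at $t=1$, we obtain
\[
L_0(z,1)=\E\int_0^1|Z(t)|\,\mathbf 1_{\{-\alpha\sqrt{1-t}<Z(t)<0\}}\dd t.
\]
The integral of this over $z$ is $\int_0^1\frac12\alpha^2(1-t)\dd t=\alpha^2/4$.
\end{proof}

For $0<h\le\delta$, $t\in[\delta/2,\delta]$ and $x\in\mathcal O$, put
\[
L(y,h):=\E^y\int_0^he^{-rs}g^+(X(s))\dd s-v(y,h)\ge0,\qquad
\ell(x,t,h):=h^{-2}\,T_t[L(\cdot,h)](x).
\]

\begin{lemma}\label{l:cell}
Under {\rm(H1)} and {\rm(H2)}, we have $\ell(x,t,h)\le M\jb{x}^2$, and $\ell(x',t,h)\to\Lambda(x)^2$ as $(x',t,h)\to(x,\delta,0)$. In particular, $\Lambda$ is continuous on $\mathcal O$ and $\Lambda(x)\le M\jb{x}$.
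\end{lemma}
\begin{proof}
1. Let $D:=\sup_{s\le h}|g(X^y(s))-g(y)|$. The usual moment estimate gives $\E D^3\le Mh^{3/2}\jb{y}^3$. Using $\theta=h$ if $g(y)\ge0$ and $\theta=0$ otherwise, we get $L(y,h)\le h\,\E(D-|g(y)|)^+$. Since $(D-\gamma)^+\le\min\{D,D^3/\gamma^2\}$ for $\gamma>0$,
\begin{equation}\label{e:Lbound}
L(y,h)\le\frac{Mh^{3/2}\jb{y}}{1+\omega(y)^2},\qquad\text{where }\omega(y):=\frac{|g(y)|}{\sqrt h\,\jb{y}}.
\end{equation}

\noindent 2. Let $R\ge1$. Apply (H2) and \eqref{e:Lbound} on the sets $\{2^jR<\omega\le2^{j+1}R\}$, $j\ge0$, and sum. This gives
\[
h^{-2}\,\E^x\big[\jb{X(t)}L(X(t),h)\mathbf 1_{\{\omega(X(t))>R\}}\big]\le M\jb{x}^2/R.
\]
The corresponding expectation over $\{\omega\le1\}$ is at most $M\jb{x}^2$. Hence $h^{-2}\E^x[\jb{X(t)}L(X(t),h)]\le M\jb{x}^2$. This proves the bound on $\ell$. It also shows that the set $\{\jb{y}>R\}\cup\{\omega>R\}$ contributes at most $M\jb{x}^2/R$ to $\ell(x,t,h)$.

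Put $\chi_R(y):=\min\{1,(R+1-\jb{y})^+\}$. It follows that $\ell(x',t,h)$ differs by at most $M\jb{x'}^2/R$ from
\begin{equation}\label{e:trunc}
e^{-rt}h^{-2}\int_{\{|g|\le R^2\sqrt h\}}\chi_R(y)L(y,h)p_t(x',y)\dd y.
\end{equation}

\noindent 3. Suppose that $y_h\to y\in\Gamma$ as $h\to0$, with $g(y_h)=z\sqrt h$. The coefficients of $X$ are Lipschitz, and $g$ is Lipschitz and $C^1$ near $y$. Therefore
\[
\E\sup_{s\le h}\big|e^{-rs}g(X^{y_h}(s))-z\sqrt h-\nabla g(y)^{\mathrm T}\beta(y)B(s)\big|=o(\sqrt h).
\]
Replacing the profit by this Brownian approximation changes each of the two terms of $L$ by $o(h^{3/2})$. By Brownian scaling,
\[
h^{-3/2}L(y_h,h)\to L_0\big(z,|\beta(y)^{\mathrm T}\nabla g(y)|\big).
\]

\noindent 4. Cover the compact set $\Gamma\cap\operatorname{supp}\chi_R$ by finitely many charts in which $g$ is one of the coordinates. For small $h$ they cover the support of the integrand in \eqref{e:trunc}. Use a partition of unity and substitute $g=z\sqrt h$. By Step 3, \eqref{e:Lbound} and bounded convergence, \eqref{e:trunc} tends to
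\[
e^{-r\delta}\int_\Gamma\frac{\chi_R(y)p_\delta(x,y)}{|\nabla g(y)|}\int_{-R^2}^{R^2}L_0\big(z,|\beta(y)^{\mathrm T}\nabla g(y)|\big)\dd z\,S(\mathrm dy).
\]
By Lemma \ref{l:BM}, this increases to $\Lambda(x)^2$ as $R\to\infty$. Together with Step 2, this proves the convergence. A limit taken jointly in $x'$ is continuous in $x$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sqrt}]
Lemma \ref{l:cell} and \eqref{e:growth} show that $\Theta(x)<\infty$. Given a strategy, let $\pi(t)$ be the indicator of $\bigcup_m[\tau_m+\delta,\theta_m)$. The amount by which the strategy falls short of $\bar J(x)$ is
\[
\mathcal L:=\E^x\left[k\sum_me^{-r\tau_m}+\int_\delta^\infty e^{-rt}\big(g^+(X(t))-\pi(t)g(X(t))\big)\dd t\right],
\]
and the integrand is nonnegative. We may assume that $\tau_m\to+\infty$ a.s., since otherwise $\mathcal L=+\infty$.

\noindent 1. We construct a good strategy. Fix $\varepsilon>0$, let $\lambda(y):=\Lambda(y)+\varepsilon\jb{y}$, and let $\sqrt k\le\varepsilon\delta$. Put
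\[
\tau_1:=0,\qquad h_m:=\sqrt k/\lambda(X(\tau_m)),\qquad\tau_{m+1}:=\tau_m+h_m,
\]
and let $\theta_m$ be the optimal exit time in $[\tau_m+\delta,\tau_{m+1}+\delta]$. Then $h_m\le\sqrt k/\varepsilon$, and $\tau_m\to+\infty$ because $\lambda(X(\cdot))$ is locally bounded. Conditioning on $\F_{\tau_m}$ gives
\[
\frac{\mathcal L}{\sqrt k}=\E^x\sum_me^{-r\tau_m}h_m\left(\lambda(X(\tau_m))+\frac{\ell(X(\tau_m),\delta,h_m)}{\lambda(X(\tau_m))}\right).
\]
The sum is the integral over $t\ge0$ of a step function. By Lemma \ref{l:cell}, this step function tends to $e^{-rt}(\lambda+\Lambda^2/\lambda)(X(t))$ as $k\downarrow0$. For fixed $\varepsilon$ it is bounded by a multiple of
\begin{equation}\label{e:dom}
e^{-(r-\rho)t}\sup_{s\ge0}e^{-\rho s}\jb{X(s)},
\end{equation}
which is integrable by \eqref{e:growth}. Since $\lambda+\Lambda^2/\lambda\le2\Lambda+\varepsilon\jb{\cdot}$ and $\varepsilon$ is arbitrary,
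\begin{equation}\label{e:upper}
\limsup_{k\downarrow0}\frac{\bar J(x)-J_\infty(x)}{\sqrt k}\le2\Theta(x).
\end{equation}

\noindent 2. Now take any strategy. Fix $\eta\in(0,\delta/2]$. For $j\ge1$, let $I_j:=[(j-1)\eta,j\eta)$ and $e_j:=e^{-rj\eta}$, and let $\nu_j$ be the number of entry decisions in $I_j$. Put
\[
\gamma_j:=\eta\,\inf\big\{\ell(X(j\eta),t,h)^{1/2}:\delta-\eta\le t\le\delta,\ 0<h\le\eta\big\}.
\]
This is measurable because $\ell$ is continuous in its first argument.

The dates $\tau_m+\delta$ cut $I_j+\delta$ into at most $\nu_j+1$ intervals $[s,s+h)$. Their endpoints are $\F_{j\eta}$-measurable, and $s-j\eta\in[\delta-\eta,\delta]$. No entry occurs in the interior of such an interval. So on it $\pi$ is the indicator of $[s,\theta)$ for some stopping time $\theta\in[s,s+h]$.

By Theorem \ref{t:class}, the expected loss on this interval given $\F_s$ is at least $e^{-rs}L(X(s),h)$. Given $\F_{j\eta}$, it is therefore at least
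\[
e_jh^2\,\ell(X(j\eta),s-j\eta,h)\ge e_jh^2\gamma_j^2/\eta^2.
\]
The lengths $h$ add up to $\eta$, so their squares add up to at least $\eta^2/(\nu_j+1)$. Hence
\begin{equation}\label{e:block}
\mathcal L\ge\E^x\sum_je_j\left(k\nu_j+\frac{\gamma_j^2}{\nu_j+1}\right).
\end{equation}

The $\gamma_j$ depend neither on $k$ nor on the strategy. Lemma \ref{l:cell} and domination by \eqref{e:dom} show that, as $\eta\downarrow0$,
\begin{equation}\label{e:riem}
\varepsilon_\eta:=\E^x\sum_je_j\left|\gamma_j-\int_{I_j}\Lambda(X(t))\dd t\right|\to0,\qquad
\Theta_\eta:=\E^x\sum_je_j\gamma_j\to\Theta(x).
\end{equation}

\noindent 3. Put $y_j:=\sqrt k\,(\nu_j+1)$. Then \eqref{e:block} becomes
\begin{equation}\label{e:square}
\frac{\mathcal L}{\sqrt k}+\sqrt k\sum_je_j\ge\E^x\sum_je_j\left(y_j+\frac{\gamma_j^2}{y_j}\right)=2\Theta_\eta+\E^x\sum_je_j\frac{(y_j-\gamma_j)^2}{y_j}.
\end{equation}
Take the infimum over strategies, let $k\downarrow0$, and then let $\eta\downarrow0$. Together with \eqref{e:upper}, this proves (i).

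\noindent 4. For the strategies in (ii) we have $\mathcal L/\sqrt k\to2\Theta(x)$. By \eqref{e:square},
\[
\limsup_{k\downarrow0}\E^x\sum_je_jy_j\le2\Theta(x),\qquad
\limsup_{k\downarrow0}\E^x\sum_je_j\frac{(y_j-\gamma_j)^2}{y_j}\le2(\Theta(x)-\Theta_\eta).
\]
The Cauchy--Schwarz inequality bounds $\E^x\sum_je_j|y_j-\gamma_j|$ by the geometric mean of these two expectations. Choose $\eta=t/l$ with a large integer $l$, and keep the terms with $j\le l$. Then
\[
\limsup_{k\downarrow0}\E^x\left|\sqrt k\sum_{j\le l}\nu_j-\int_0^t\Lambda(X(s))\dd s\right|\le e^{rt}\left(2\sqrt{\Theta(x)(\Theta(x)-\Theta_\eta)}+\varepsilon_\eta\right).
\]
The left side does not depend on $l$, and by \eqref{e:riem} the right side tends to $0$ as $l\to\infty$. This proves (ii).

\noindent 5. If $\Theta(x)>0$, fix $\eta$ with $\Theta_\eta>0$. All entries ordered in $I_j$ are still pending at time $j\eta$, so a strategy as in (iii) has $\nu_j\le q$. Now \eqref{e:block} gives (iii) with $c:=\E^x\sum_je_j\gamma_j^2>0$.
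\end{proof}

\begin{example}
Take the price and the profit of \cite{Dix89,BaSt,Zhang}, that is,
\[
\mathrm dP(t)=\mu P(t)\dd t+\sigma P(t)\dd B(t),\qquad f(p)=p-C.
\]
Let $\sigma>0$, $r>\mu$, $C>rK_O$ and $\delta_I>\delta_O$. Then
\[
g(p)=e^{(\mu-r)\delta_O}(p-p_0),\qquad\text{where }p_0:=e^{-\mu\delta_O}(C-rK_O).
\]
Assumption (H1) holds with $\mathcal O=(0,+\infty)$. For small $\varepsilon$, the event in (H2) confines $P(t)$ to an interval of length $O(\varepsilon)$ around $p_0$, where the density is bounded uniformly in the initial price. For the other values of $\varepsilon$, (H2) follows from the bound on the second moment.

So Theorem \ref{t:sqrt} applies, and $\Theta>0$. As $K_I+K_O\downarrow0$, the optimal strategy orders entries at the asymptotic rate
\[
\frac{\Lambda(p)}{\sqrt k}=\frac\alpha2\left(\frac{\sigma\,(C-rK_O)\,\Nor'(d_p)}{(K_I+K_O)\sqrt\delta}\right)^{1/2},\qquad
d_p:=\frac{\log(p/p_0)+(\mu-\sigma^2/2)\delta}{\sigma\sqrt\delta}.
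\]
The rate is largest when the median forecast of the price $\delta$ units of time ahead equals $p_0$. It tends to zero at very high prices as well as at very low ones. Finally,
\[
\frac{\partial}{\partial\sigma}\log\Lambda(p)^2=\frac1\sigma+\frac{(\log(p/p_0)+\mu\delta)^2}{\sigma^3\delta}-\frac{\sigma\delta}{4}.
\]
Hence, as long as $\sigma^2\delta<4$, more uncertainty raises the asymptotic rate of entry orders at every price. This is a counterpart, for overlapping orders and small costs, of the finding of Bar-Ilan and Strange \cite{BaSt} that uncertainty can hasten investment when there is a lag.
\end{example}

\end{document}
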